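# Approximating Maximum-Likelihood Generalization in Anonymized Social Networks

Claude

*Autonomous unpublished manuscript*

**Abstract** We study how well a network can be anonymized by generalization when computation is limited. A generalized graph groups the nodes into supernodes of size at least $k$ and reports only the group sizes and the edge counts within and between groups. Hay, Miklau, Jensen, Towsley and Li choose the groups by maximum likelihood, which means minimizing the *loss*: the logarithm of the number of graphs consistent with the release. They leave open how close an efficient search can come to the optimum.

In this paper, we give a polynomial-time $O(\log k)$-approximation. We prove that under the Exponential Time Hypothesis (ETH) no polynomial-time algorithm achieves $o(\log k/\log\log k)$. We then determine what additional time can buy. For large $k$ and $\ln k\le t\le k^{1/200}$, the best factor achievable in time $O(n^t)$ is $\Theta(\log k/\log t)$, assuming ETH, when loss is compared with the optimum plus the number of edges.

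## 1 Introduction

A social network can identify its members even after their names are removed, because the pattern of connections around a person is often unique. Hay et al. [15] measured this risk and proposed *graph generalization* as a remedy. The data owner partitions the nodes into groups of at least $k$ and publishes the edge counts within and between groups. An analyst then samples from the *possible worlds*, the graphs that have these counts.

Every such partition gives the same guarantee against re-identification, so the choice among them is a question of utility. Hay et al. seek the partition with the fewest possible worlds, which makes the true graph as likely as possible. Their algorithm, GraphGen, uses simulated annealing, and they note that they cannot bound its distance from the optimum.

We consider how far this search can be improved by any algorithm. If the graph has $m$ edges, an arbitrary partition into groups of size about $k$ leaves $k^{O(m)}$ worlds. A good partition may leave far fewer. We show that, under ETH, no polynomial-time algorithm can tell graphs that admit $(\log k)^{O(m)}$ worlds from graphs that require $k^{\Omega(m)}$. In the worst case, then, an efficient search gains only a constant factor in loss over an arbitrary partition, even when a much better partition exists.

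Our contributions are the following:

- **Lower Bound** Under ETH, for large $k$ and $1\le t\le k^{1/200}$, every algorithm running in time $O(n^t)$ has approximation factor $\Omega(\log k/\log(t\log k))$. This holds even if the algorithm may use supernodes of size $\sqrt k$, and even if its loss is compared with the optimum plus $m$ (Section 3).
- **Polynomial-Time Algorithm** We give an $O(\log k)$-approximation. Under ETH it is within a factor $O(\log\log k)$ of the best possible in polynomial time (Section 4.1).
- **Matching Tradeoff** For $2\le t\le k$, we give an algorithm with running time $n^{t+O(1)}$ whose loss is $O(\log k/\log t)$ times the sum of the optimum and $m$. It matches the lower bound for $\ln k\le t\le k^{1/200}$ (Section 4.2).

Earlier work, including the sources of the techniques we use, is reviewed in Section 5.

## 2 Modeling the loss of generalization

In this section we define the objective and two notions of approximation. We then replace the objective with a sum over individual supernodes.

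### 2.1 Generalized graphs

Let $G=(V,E)$ be a simple undirected graph with $n$ nodes and $m$ edges, and let $2\le k\le n$. For parts $X,Y$ of a partition $\mathcal P$ of $V$, possibly equal, the *block* $\{X,Y\}$ consists of the unordered pairs of distinct nodes with one end in each. Let $M_{XY}$ be the number of these pairs and $e_{XY}$ the number that are edges.

**Definition 1 (Loss)** The loss of $\mathcal P$ is the logarithm of its number of possible worlds,
$$\operatorname{loss}(\mathcal P)=\sum_{\{X,Y\}}\ln\binom{M_{XY}}{e_{XY}}.$$
We write $\mathrm{OPT}$ for the least loss of a partition whose parts all have size at least $k$.

*Example 1* Take two supernodes of size $k$ with no internal edges. If they are completely joined, the loss is zero. If they are joined by a perfect matching, it is $\ln\binom{k^2}{k}$, about $\ln k$ per edge.

**Definition 2 (Approximation)** An algorithm that outputs a partition with parts of size at least $k$ is an *$\alpha$-approximation* if its loss is always at most $\alpha\,\mathrm{OPT}$. It is a *weak $\alpha$-approximation* if its loss is always at most $\alpha(\mathrm{OPT}+m)$.

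A lower bound for weak approximation applies to both notions. Any partition with part sizes in $[k,2k)$ has loss at most $2m\ln 2k$, so a weak factor of $O(\log k)$ requires no search.

### 2.2 A one-sided estimate

Let $d_X(y)$ be the number of neighbors of $y$ in $X$, and let $\operatorname{vol}(X)=\sum_y d_X(y)$ be the total degree of $X$. Omitting terms with $d_X(y)=0$, define
$$\Phi(X)=\sum_{y\in V}d_X(y)\ln\frac{|X|}{d_X(y)},\qquad \Phi(\mathcal P)=\sum_{X\in\mathcal P}\Phi(X).$$
Every term is non-negative. The value $\Phi(X)$ is small when the members of $X$ share their neighbors.

**Lemma 1** *Every partition satisfies $\frac12\Phi(\mathcal P)-m\le\operatorname{loss}(\mathcal P)\le\Phi(\mathcal P)+m$.*

*Proof* For an ordered pair of parts, let $u=u_{XY}$ count the adjacent pairs $(x,y)\in X\times Y$. Put
$$U=\tfrac12\sum_{(X,Y)}u_{XY}\ln\frac{|X||Y|}{u_{XY}}.$$
Off the diagonal, $u=e_{XY}$ and $|X||Y|=M_{XY}$. In a diagonal block containing an edge, $u=2e_{XX}$ and $2M_{XX}\le|X|^2\le4M_{XX}$. Since $j\ln(M/j)\le\ln\binom Mj\le j\ln(M/j)+j$, we get $|\operatorname{loss}(\mathcal P)-U|\le m$.

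By concavity, $\sum_{y\in Y}d_X(y)\ln(|X|/d_X(y))\le u\ln(|X||Y|/u)$. Hence $\Phi(\mathcal P)\le2U$.

In the other direction, the sum of $d_Y(x)d_X(y)$ over the $u$ adjacent pairs is at most $u^2$. Jensen's inequality gives $\sum\ln(d_Y(x)d_X(y)/u)\le0$ over these pairs. Equivalently,
$$u\ln\frac{|X||Y|}{u}\le\sum_{(x,y)\text{ adjacent}}\left(\ln\frac{|X|}{d_X(y)}+\ln\frac{|Y|}{d_Y(x)}\right).$$
Summing over $(X,Y)$ gives $U\le\Phi(\mathcal P)$. $\square$

## 3 Limits on efficient generalization

We use ETH in the following form. There is an $\varepsilon_0>0$ such that no algorithm decides 3SAT on $N$ variables in time $O(2^{\varepsilon_0N})$, even when each variable occurs in at most three clauses. This form follows from the usual one by sparsification [16] and the standard replacement of a variable by a cycle of copies. We repeat literals so that each clause has exactly three.

**Theorem 1 (Hardness of generalization)** *Assume ETH. There is a constant $k_0$ such that, for all fixed integers $k\ge k_0$ and $1\le t\le k^{1/200}$, no algorithm running in time $O(n^t)$ distinguishes the following cases:*

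1. *$\mathrm{OPT}\le m(3\ln t+25\ln\ln k)$.*
2. *Every partition with at most $n/\sqrt k$ parts has loss at least $\frac1{25}m\ln k$.*

*Moreover, no algorithm running in time $O(n^t)$ is a weak $\alpha$-approximation for*
$$\alpha=\frac{\ln k}{700\,\ln(t\ln k)}.$$

The constant in $O(n^t)$ may depend on $k$ and $t$.

The idea of the reduction is to encode a satisfying assignment as a random polynomial, and to let each node be a possible view of that polynomial near a hyperplane. A single view reveals nothing about the assignment, so the nodes can be listed without knowing one. Views of the same polynomial share many neighbors and form a good supernode. The main work is to show that no collection of views shares its neighbors well unless the formula is satisfiable.

### 3.1 Distributing a formula among servers

We first spread the formula over $B$ *servers*. Each server has a set of *legal* labels, and each pair of servers has a symmetric *compatibility* relation. A legally labeled server counts as compatible with itself. A labeling of a set of servers is *valid* if its labels are legal and pairwise compatible.

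We need the bivariate testing theorem of Polishchuk and Spielman [22], in the following special case. (See [4] for a corrected proof of the divisibility lemma behind it.) Let $I$ be a subset of a field and let $\ell\le0.06|I|$. Take two arrays on $I\times I$, the first with rows of degree at most $\ell$ and the second with columns of degree at most $\ell$. If they agree on more than 99% of the entries, then some polynomial of degree at most $\ell$ in each variable agrees with both on at least 98% of the entries.

**Proposition 1** *Fix $B\ge100$. For every formula with $N$ variables, $N$ sufficiently large in terms of $B$, there is a system of $B$ servers whose labels have $O(N\log B/B)$ bits, with an absolute implied constant. Legality and compatibility can be tested in time polynomial in $N$, and the following hold.*

1. *For a set $T$ of at most $B/100$ servers, the number of valid labelings of $T$ is positive and depends only on $|T|$.*
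2. *If the formula is satisfiable, there is a random valid labeling of all servers whose restriction to each such $T$ is uniform over the valid labelings of $T$.*
3. *If some partial assignment of legal labels makes more than $0.99B^2$ ordered pairs labeled and compatible, then the formula is satisfiable.*

*Proof* Let $\tau=\lfloor B/100\rfloor$ and take a field $\mathbb F$ with $2B\le|\mathbb F|\le4B$. Choose disjoint subsets $I$, the $B$ servers, and $J$, a set of $\tau$ *slots*. Let $\mathcal U$ be the space of polynomials of degree less than $6\tau$. For a slot $\sigma$, let $\delta_\sigma$ be the polynomial of degree less than $\tau$ that is 1 at $\sigma$ and 0 at the other slots.

*Arranging the formula.* Divide the variables into $\lceil N/\tau\rceil$ *packs*, giving the variables of a pack distinct slots. Two clauses conflict if, for some $l\in\{1,2,3\}$, their $l$-th variables have the same slot. A clause conflicts with at most $9\lceil N/\tau\rceil$ others. Greedy coloring therefore divides the clauses into $O(N/\tau)$ conflict-free *groups*.

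A group has at most $\tau$ clauses, which we index by distinct slots $j$. Let the $l$-th variable of clause $j$ have pack $\pi_{lj}$ and slot $\sigma_{lj}$, and let $\epsilon_{lj}\in\{0,1\}$ be the value that satisfies its literal.

*Labels.* The label of server $i$ contains a free symbol $x_\pi(i)\in\mathbb F$ for each pack, and free symbols $y^1(i),y^2(i),y^3(i)$ for each group. For each group these determine
$$g^l(i)=\sum_j\delta_{\sigma_{lj}}(i)\bigl(x_{\pi_{lj}}(i)-\epsilon_{lj}\bigr),\qquad p(i)=y^1(i)y^2(i)y^3(i).\tag{1}$$

A *test* consists of a tuple $u(i)\in\mathbb F^7$ computed at each server and a subspace $\mathcal C\subseteq\mathcal U^7$.

- For each pack, $u=(x_\pi,0,\dots,0)$ and $\mathcal C=\mathcal U^7$.
- For each group, $u=(g^1,g^2,g^3,y^1,y^2,y^3,p)$. The space $\mathcal C$ is defined by the linear equations $y^l(j)=g^l(\sigma_{lj})$ and $p(j)=0$, for all $l$ and all clauses $j$ of the group.

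The number of different spaces $\mathcal C$ is bounded in terms of $B$. Collect tests with the same space into *batches* $(u_j)_{j\in J}$, padding with identically zero tests. For large $N$ there are $O(N/\tau^2)$ batches.

For each batch, the label of $i$ also contains a *row* $R_i\in\mathcal U^7$ and a *column* $C_i\in\mathcal C$. The label is legal if, in every batch, $R_i(j)=u_j(i)$ for all slots $j$ and $R_i(i)=C_i(i)$. Servers $i,i'$ are compatible if $R_i(i')=C_{i'}(i)$ and $R_{i'}(i)=C_i(i')$ in every batch. A batch takes $O(\tau)$ symbols, so a label has $O(N/\tau)$ symbols in total.

*Property 1.* Each $\mathcal C$ contains all tuples that vanish on $J$. Since $|T|\le\tau$, evaluation on $T$ therefore maps $\mathcal C$ onto $(\mathbb F^7)^T$. To form a valid labeling of $T$, choose the free symbols arbitrarily. Then choose rows with the prescribed values on $J$, and then columns with the prescribed values on $T$. At each stage the number of choices is positive and depends only on $|T|$.

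*Property 2.* Fix a satisfying assignment. Choose each $x_\pi$ uniformly among the polynomials of degree less than $2\tau$ that take the assigned values at the slots. Define $g^l$ by (1). Choose $y^l$ in the same way, subject to $y^l(j)=g^l(\sigma_{lj})$. Unused slots receive the value 0. The free symbols on $T$ are then uniform and independent.

Because groups have no conflicts, $g^l(\sigma_{lj})=x_{\pi_{lj}}(\sigma_{lj})-\epsilon_{lj}$. Hence $p(j)=0$ for every clause, and every test is the evaluation of a member of its space.

Independently for each batch, choose a polynomial $W(\cdot,\eta)$ of degree less than $6\tau$ in $\eta$, with coefficients in $\mathcal C$, uniformly subject to $W(\cdot,j)=u_j$ for $j\in J$. Setting $R_i=W(i,\cdot)$ and $C_i=W(\cdot,i)$ gives a valid labeling.

Every valid choice of rows and columns on $T$ arises from some such $W$. To see this, split $\mathcal C$ as $(\mathbb F^7)^T\oplus\mathcal C_0$, where the first component is evaluation on $T$. The rows specify the first component of $W$, and validity says that this component is correct on $J\cup T$. The second component can be interpolated on $J\cup T$, which has at most $2\tau$ points.

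An affine surjection preserves the uniform distribution, so the rows and columns on $T$ are uniform given the free symbols. Together with the count above, this proves Property 2.

*Property 3.* Give unlabeled servers zero rows and columns. In each coordinate of each batch, apply the testing theorem to the arrays $R_i(i')$ and $C_{i'}(i)$, obtaining a polynomial $W$. A row other than $W(i,\cdot)$ differs from it in at least $0.94B$ places. So at most $0.03B$ rows are wrong, and likewise for columns.

Let $I'$ be the set of labeled servers compatible with at least $B/2$ labeled servers. Then $|I'|>0.98B$. For $i\in I'$, the row $R_i$ agrees with $W(i,\cdot)$ in at least $0.47B$ places and so equals it. Likewise $C_i=W(\cdot,i)$. The same set $I'$ works for all coordinates and batches.

Combine the seven coordinates of a batch. If a linear functional vanishes on $\mathcal C$, its value on $W(\cdot,\eta)$ is a polynomial of degree less than $6\tau$ that vanishes on $I'$, and is therefore zero. Thus $W(\cdot,j)\in\mathcal C$ for every slot $j$. It follows that each test agrees on $I'$ with a member of its space.

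These polynomials satisfy (1) on $I'$. Both sides have degree less than $18\tau<|I'|$, so (1) holds identically. Evaluating at the slots gives
$$\prod_{l=1}^3\bigl(x_{\pi_{lj}}(\sigma_{lj})-\epsilon_{lj}\bigr)=0$$
for every clause. The values $x_\pi(\sigma)$, with non-Boolean values replaced by 0, satisfy the formula. $\square$

### 3.2 Constructing the graph

For the rest of Section 3, $k$ exceeds a sufficiently large absolute constant, $1\le t\le k^{1/200}$, and $N$ is large in terms of $k$. Set
$$a=100\lceil\log_2k\rceil,\qquad \mu=a^2,\qquad s=2ta^8,\qquad B=s^a.$$
Choose a prime $q\in[s^3,2s^3]$ and put $h=q^{a-1}$. Then
$$q\le k^{0.02},\qquad \ln q+2\le3\ln t+25\ln\ln k.\tag{2}$$

*Hyperplanes and servers.* Fix a set $\Gamma\subseteq\{\pm1\}^a$ of $k^2$ vectors whose pairwise Hamming distances lie in $[a/4,3a/4]$. Random vectors suffice, since each pair fails with probability at most $2\exp(-a/8)$.

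Also fix a set $A=-A\subseteq\mathbb F_q$ of size $s$ on which every nontrivial additive character has average at most $1/2$ in absolute value. To find one, sample $s/2$ nonzero pairs $\{x,-x\}$ without replacement. Each character average has mean $-1/(q-1)$. By Hoeffding's inequality it deviates by more than $1/4$ with probability at most $2\exp(-s/64)$, so a union bound applies. Both $\Gamma$ and $A$ are independent of the formula.

Identify the servers with the points of $A^a$, and encode labels injectively as vectors in $\mathbb F_q^b$, where $b\log q=O(N\log B/B)$. For $c\in\Gamma$, let $H_c=\{z\in\mathbb F_q^a:\langle c,z\rangle=0\}$.

A nontrivial linear combination of two distinct members of $\Gamma$ has at least $a/4$ nonzero coordinates. The corresponding character has average at most $2^{-a/4}\le q^{-3}$ in absolute value on $A^a$. By Fourier inversion, for a uniform server $z$, any $\omega\in\mathbb F_q$ and $c\ne c'$,
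$$\bigl|\Pr[\langle c,z\rangle=\omega]-q^{-1}\bigr|\le q^{-3},\qquad \bigl|\Pr[z\in H_c\cap H_{c'}]-q^{-2}\bigr|\le q^{-3}.\tag{3}$$

*Patches and slabs.* Let $\mathcal D=\{\mathbf e_i\pm\mathbf e_j:i<j\}$, where the $\mathbf e_i$ are the unit vectors. Define the *patch*
$$\Lambda=\Bigl\{\sum_{v\in\mathcal D}\lambda_vv:\ \lambda_v\in\{-\mu,\dots,\mu\}\Bigr\}\subseteq\mathbb F_q^a.$$
Each coordinate takes at most $4a^3$ values on $\Lambda$, so $|\Lambda|\le(4a^3)^a$.

For every sign vector $c$, the values of $\langle c,\cdot\rangle$ on $\Lambda$ form the same set $\Omega=\{2j:|j|\le\mu\binom a2\}$, of size $w\le a^4$. The *slab* of $c$ is
$$\Sigma_c=H_c+\Lambda=\{z:\langle c,z\rangle\in\Omega\}.$$

Let $\mathcal R$ be the space of polynomials on $\mathbb F_q^a$ of degree less than $s+w$ in each variable. Let $r$ be the number of servers in $\Sigma_c$, and let $\kappa$ be the dimension of the space of restrictions of $\mathcal R$ to $\Sigma_c$. Changing signs of coordinates shows that neither depends on $c$. By (3), $r\le2wB/q\le s^{a-2}\le B/100$.

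The polynomial $P_c(z)=\prod_{\omega\in\Omega}(\langle c,z\rangle-\omega)$ vanishes exactly on $\Sigma_c$. Its product with any polynomial of individual degrees less than $s$ lies in $\mathcal R$. On the other hand, members of $\mathcal R$ in the first $a-1$ variables restrict injectively to $H_c$. Hence
$$s^{a-1}\le\kappa\le(s+w)^a-s^a\le2awB/s.\tag{4}$$

**Definition 3 (Views and elements)** A *view* is a pair $(c,f)$, where $c\in\Gamma$ and $f$ is the restriction to $\Sigma_c$ of a member of $\mathcal R^b$, such that the values of $f$ on $A^a\cap\Sigma_c$ encode a valid labeling. An *element* is a pair $(z,\psi)$ with $z\in\mathbb F_q^a$ and $\psi:\Lambda\to\mathbb F_q^b$. The view $(c,f)$ has one element at each of the $h$ positions $z\in H_c$, given by $\psi(\lambda)=f(z+\lambda)$.

The graph $G$ is bipartite. It has one node for each view and $k$ copies of each element. A view is adjacent to all copies of its elements.

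Since $\mathcal R$ interpolates arbitrary values on $A^a$, each valid labeling of the servers in a slab extends to exactly $q^{b(\kappa-r)}$ views. By Property 1, every $c$ has the same number $\nu$ of views, and
$$\nu\ge q^{b(\kappa-r)}\ge q^{a+b|\Lambda|}.$$
The last quantity is the number of elements. Thus the $k^2\nu$ views make up at least half of the nodes, and each has degree $kh$.

By (4) and $\log B\le a^2$,
$$b\kappa\log q=O(Na^7/s)=O\bigl(N/(at)\bigr).$$
Enumerating all restrictions therefore constructs $G$ in time $2^{O(N/(at))}$, and $n=2^{O(N/(at))}$. The constants in these exponents are absolute.

### 3.3 Satisfiable formulas

The views of one polynomial have few elements between them. The next lemma shows that such families cover almost all views.

**Lemma 2** *If the formula is satisfiable, then $\mathrm{OPT}\le m(\ln q+2)$.*

*Proof* Draw a labeling from Property 2, and then draw $F\in\mathcal R^b$ uniformly among its extensions.

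Fix $c$. Any restriction to $\Sigma_c$ that agrees with the labeling inside the slab comes from such an $F$. Indeed, adding multiples of $P_c$ lets us correct the values at all servers outside the slab. The map from extensions to these restrictions is thus an affine surjection. With Property 2, this shows that $(c,F|_{\Sigma_c})$ is uniform over the $\nu$ views with index $c$. The $k^2$ views of one $F$ have at most $q^a=qh$ elements in total.

Draw $\lceil\nu\ln k\rceil$ independent copies of $F$. Each view is missed with probability at most $1/k$, so some outcome misses at most $k\nu$ views. Assign each covered view to the first copy that contains it.

Dissolve every resulting set with fewer than $k$ members, and one further set. The missed and dissolved views then number between $k$ and $3k\nu\ln k$. Divide them into parts with sizes in $[k,2k)$. Keep the other sets as parts, and make the $k$ copies of each element a part.

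A part consisting of copies of an element has $\Phi=0$. A retained set $X$ has volume $kh|X|$ and at most $kqh$ neighbors, so concavity gives $\Phi(X)\le\operatorname{vol}(X)\ln q$. The remaining parts have total volume at most $3m\ln k/k$. Each satisfies $\Phi(X)\le\operatorname{vol}(X)\ln2k$, so together they contribute at most $m$. Hence $\Phi(\mathcal P)\le m(\ln q+1)$, and Lemma 1 applies. $\square$

### 3.4 Unsatisfiable formulas

Call two views $(c,f)$ and $(c',f')$ *coherent* if they have the same element at every position of $H_c\cap H_{c'}$. Coherent views with $c=c'$ are equal.

**Lemma 3** *If there are $q^3$ distinct, pairwise coherent views, then the formula is satisfiable.*

*Proof* The views have distinct indices. Label a server $z$ by $f(z)$ whenever $z\in H_c$ for one of these views $(c,f)$. Since $0\in\Lambda$, coherence makes this well defined.

For a uniform ordered pair of servers, let $Z$ count the views whose hyperplane contains both. If $Z>0$, the two servers are labeled and compatible. By (3),
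$$\mathbb EZ\ge q(1-q^{-2})^2,\qquad \mathbb EZ^2\le q^3(q^{-1}+q^{-3})^2+q^6(q^{-2}+q^{-3})^2=q^2+O(q).$$
Therefore $\Pr[Z>0]\ge(\mathbb EZ)^2/\mathbb EZ^2=1-O(1/q)>0.99$. Apply Property 3. $\square$

In general, sharing one element does not make two views coherent. However, if both draw many of their elements from a small set, they obey common recurrences, and these carry agreement from one position to the others. The patch was chosen to support such a recurrence in every direction of $\mathcal D$.

For a set $L$ of elements, call a view *$L$-rich* if at least $h/2$ of its elements lie in $L$.

**Lemma 4 (Rigidity)** *Let $|L|\le2^\mu$. For every $L$-rich view, one can declare at least $3h/4$ of its positions regular so that the following holds. If two $L$-rich views have the same element at a position regular for both, then they are coherent.*

*Proof* Members of $\mathcal R$ have total degree at most $D=2as$. We repeatedly use the Schwartz–Zippel bound: a nonzero polynomial of degree $\ell$, with coefficients in any extension of $\mathbb F_q$, vanishes on at most an $\ell/q$ fraction of $\mathbb F_q^j$. Polynomials on a subspace or line are written in coordinates for that subspace or line.

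*Recurrences.* Fix $v\in\mathcal D$. Write $\Lambda=\Lambda_v+\{-\mu,\dots,\mu\}v$, where $\Lambda_v$ is formed from the other directions. Identify $(\mathbb F_q^b)^{\Lambda_v}$, as an $\mathbb F_q$-vector space, with an extension field $\mathbb K_v$. The restrictions of $\psi$ to the sets $iv+\Lambda_v$, for $|i|\le\mu$, turn an element $(z,\psi)$ into a tuple in $\mathbb K_v^{2\mu+1}$. This tuple determines $\psi$.

There are $2^{2\mu+1}>|L|$ multilinear monomials in $Y_{-\mu},\dots,Y_\mu$. So some nonzero multilinear polynomial $Q_0$ over $\mathbb K_v$ vanishes on the tuples of all elements of $L$. Whenever $Q_j$ is nonconstant, let $Y_p$ be the last variable occurring in it and write
$$Q_j=Y_pQ_{j+1}+Q'_j.\tag{5}$$
Here $Q_{j+1}\ne0$, and both $Q_{j+1}$ and $Q'_j$ involve only earlier variables. The sequence ends in a nonzero constant. It depends on $L$ and $v$, but not on any view.

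Now let $(c,f)$ be $L$-rich, with $v\in H_c$. For $z\in H_c$, let $g(z)\in\mathbb K_v$ represent the values of $f$ on $z+\Lambda_v$. Then $g$ is a polynomial of degree at most $D$ on $H_c$. Put
$$Q_j[g](z)=Q_j\bigl(g(z-\mu v),\dots,g(z+\mu v)\bigr).$$
This is the value of $Q_j$ on the view's element at $z$. Its degree is at most $(2\mu+1)D<q/2$. Since $Q_0[g]$ vanishes on half of $H_c$, it is identically zero. Let $j\ge1$ be least such that $Q_j[g]$ is not identically zero, and write $\Theta_{f,v}=Q_j[g]$.

*Regular positions.* Define
$$\Theta_f(z)=\prod_{v\in\mathcal D\cap H_c}\ \prod_{i=0}^{D}\Theta_{f,v}(z+iv),$$
with coefficients in the algebraic closure of $\mathbb F_q$. This is a nonzero polynomial on $H_c$ of degree at most
$$a^2(D+1)(2\mu+1)D\le15a^6s^2\le q/(4a).$$
Declare $z$ regular if $\Theta_f(z)\ne0$. At least $3h/4$ positions are regular.

*Agreement along a line.* Suppose rich views $(c,f)$ and $(c',f')$ have the same element at a position $z$ regular for both. Let $v\in\mathcal D\cap H_c\cap H_{c'}$, and let $g,g'$ be the associated polynomials.

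For either view, the index $j$ above is the first for which $Q_j$ is nonzero on the shared element. The two views therefore have the same $j$, and $Q_{j-1}[g]$ and $Q_{j-1}[g']$ both vanish identically.

Let $Y_p$ be the last variable of $Q_{j-1}$. For $0\le i\le D$, regularity allows us to divide in (5), which gives
$$g\bigl(z+(i+p)v\bigr)=-\frac{Q'_{j-1}[g](z+iv)}{Q_j[g](z+iv)}.$$
The same formula holds for $g'$. Its right side uses only the values at $z+lv$ with $i-\mu\le l<i+p$.

The shared element gives $g=g'$ for $|l|\le\mu$. By induction on $i$, they agree for $-\mu\le l\le D+p$. These are at least $D+1$ distinct points, so $g=g'$ on the whole line. Thus the views have the same element at every point of $z+\mathbb F_qv$.

*Agreement on the intersection.* The space $H_c\cap H_{c'}$ is spanned by the vectors $c_i\mathbf e_i-c_j\mathbf e_j$ with $c_ic'_i=c_jc'_j$. It therefore has a basis of at most $a$ vectors from $\mathcal D$.

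Starting at $z$, add an independent uniform multiple of each basis vector in turn. Suppose the current point is regular for both views. Then $\Theta_f\Theta_{f'}$ restricts to a nonzero polynomial on the next line, so the next point is regular for both with probability at least $1-1/(2a)$. With probability at least $1/2$ this holds at every step, and then the elements agree at the endpoint.

The endpoint is uniform in $H_c\cap H_{c'}$. For each $\lambda\in\Lambda$, the difference $f(\cdot+\lambda)-f'(\cdot+\lambda)$ thus vanishes on half of this space. Its coordinates have degree at most $D<q/2$, so it vanishes on all of it. $\square$

**Lemma 5** *If the formula is unsatisfiable, every partition of $G$ with at most $n/\sqrt k$ parts has loss at least $\frac1{25}m\ln k$.*

*Proof* Let $|L|\le2^\mu$. Each $L$-rich view has at least $h/4$ elements of $L$ at regular positions. By Lemmas 3 and 4, an element occurs in this way in fewer than $q^3$ views. Hence
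$$\#\{L\text{-rich views}\}\le4q^3|L|/h.\tag{6}$$

Consider a part $X$, which may contain nodes from both sides of $G$. Let $L_X$ be the set of elements belonging to at least $|X|/k^{0.4}$ views in $X$. Then $|L_X|\le hk^{0.4}\le2^\mu$. By (2) and (6), at most $4k^{0.46}$ views in $X$ are $L_X$-rich. Over all parts, these account for at most $4nk^{-0.04}$ views, which is less than half of all views.

Every other view has more than half of its elements outside the set $L_X$ of its own part. So at least $m/4$ edges join a view in some part $X$ to a node $y$ with $d_X(y)<|X|/k^{0.4}$. Each contributes at least $0.4\ln k$ to $\Phi(\mathcal P)$. By Lemma 1,
$$\operatorname{loss}(\mathcal P)\ge\tfrac1{20}m\ln k-m\ge\tfrac1{25}m\ln k.\qquad\square$$

*Proof of Theorem 1* By (2) and Lemmas 2 and 5, satisfiable formulas give the first case and unsatisfiable formulas give the second. A distinguishing algorithm with running time $O(n^t)$ would decide satisfiability in time $2^{O(N/a)}$, with an absolute constant in the exponent. Since $a$ grows with $k$, this contradicts ETH once $k\ge k_0$.

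In the first case $\mathrm{OPT}+m\le26m\ln(t\ln k)$. A weak $\alpha$-approximation would then return a partition with loss less than $\frac1{25}m\ln k$, which is impossible in the second case. Running it and evaluating its output again decides satisfiability in time $2^{O(N/a)}$. $\square$

### 3.5 Discussion

Taking $t$ constant shows that, under ETH, no algorithm with running time $f(k)n^{O(1)}$ achieves a factor $o(\log k/\log\log k)$, whatever the function $f$. The second case of the theorem restricts only the number of parts. The data owner therefore cannot escape the bound by lowering the anonymity level from $k$ to $\sqrt k$.

The reduction is deterministic. Under the randomized form of ETH, the theorem also covers bounded-error randomized algorithms. These include GraphGen with any cooling schedule that finishes within the time bound.

## 4 Generalization algorithms with guarantees

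We now give upper bounds. The first runs in polynomial time and has no additive term. The second converts additional time into a better factor, at the rate that Theorem 1 permits.

### 4.1 A polynomial-time algorithm

We use Svitkina's algorithm for lower-bounded facility location [24], with zero opening costs. Given a finite pseudometric $\rho$ on $V$, consider maps $c:V\to V$ whose nonempty fibers have size at least $k$. The algorithm finds, in polynomial time, such a map for which $\sum_v\rho(v,c(v))$ is within a constant factor of the minimum.

**Theorem 2 (Polynomial-time generalization)** *There is a polynomial-time $O(\log k)$-approximation.*

*Proof* Let $\rho(u,v)$ count the nodes outside $\{u,v\}$ that are adjacent to exactly one of $u,v$. This is a pseudometric. In the inequality $\rho(u,w)\le\rho(u,v)+\rho(v,w)$, nodes outside $\{u,v,w\}$ are handled as for Hamming distance. Writing $[uv]$ for the adjacency indicator, the remaining terms satisfy
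$$|[uv]-[vw]|\le|[uw]-[vw]|+|[uv]-[uw]|.$$

Run Svitkina's algorithm, and let $\xi$ be the cost of its output. Split each fiber into parts with sizes in $[k,2k)$, and return the resulting partition $\mathcal P$.

For any partition define $\beta=\sum\min(e_{XY},M_{XY}-e_{XY})$. Its loss is at least $\beta\ln2$. If all parts are smaller than $2k$, its loss is at most $2\beta\ln2k$.

Take an optimal partition. Changing $\beta$ pairs makes all its blocks full or empty, after which nodes in the same part are at distance zero. Map each part to its member with the fewest incident changes. In the original graph this map has cost at most $4\beta$. Hence $\xi=O(\mathrm{OPT})$.

It remains to show that $\beta(\mathcal P)=O(\xi)$. In a block with $M$ pairs and $e$ edges, choose a uniform pair, randomly ordered if the block is diagonal. Resample its first end within its part, and then its second, always keeping the ends distinct. Each step preserves the uniform distribution.

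From any start, each pair of the block is reached with probability at least $1/(2M)$. So if the two steps change adjacency with probabilities $p_1$ and $p_2$, then $\min(e,M-e)\le2M(p_1+p_2)$. Summing over blocks and using the triangle inequality,
$$\beta(\mathcal P)\le2\sum_{X\in\mathcal P}\frac1{|X|-1}\sum_{x,x'\in X}\rho(x,x')\le8\xi.\qquad\square$$

### 4.2 Trading time for likelihood

The second algorithm builds supernodes from *pieces* of at most $2k$ nodes. The cost of a piece is
$$\Psi(Z)=\sum_yd_Z(y)\ln\frac{6k}{d_Z(y)}\ \ge\ \operatorname{vol}(Z).$$

To find a cheap piece, we guess its size and a sample of its members. For an integer $1\le g\le2k$ and a sequence of $t$ nodes, let $b_y$ be $g$ times the fraction of the sequence adjacent to $y$. We call $b$ a *profile* and define
$$\Psi_b(Z)=\sum_yb_y+\sum_yd_Z(y)\ln\frac{6k}{\max(b_y,1)}.$$

**Algorithm 1** Generalization by sampled profiles.

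**Input:** graph $G$, minimum supernode size $k$, sample size $t$
**Output:** a partition with all parts of size at least $k$

1. Make each isolated node a piece. Mark the other nodes uncovered.
2. While uncovered nodes remain, minimize $\Psi_b(Z)/\operatorname{vol}(Z)$ over all profiles $b$ and all nonempty uncovered sets $Z$ with $|Z|\le2k$. Make $Z$ a piece and mark it covered.
3. Combine pieces in any order, closing a supernode as soon as it has at least $k$ nodes. Add any remainder to the last supernode.

**Theorem 3 (Time and likelihood)** *For $2\le t\le k$, Algorithm 1 runs in time $n^{t+O(1)}$ and is a weak $O(\log k/\log t)$-approximation.*

*Proof* Let $\alpha=\ln k/\ln t\ge1$.

*Profiles approximate the cost.* The inequality $d\ln(b/d)\le b$ shows that $\Psi\le\Psi_b$ for every profile. Conversely, fix $Z$, take $g=|Z|$, and sample $t$ members of $Z$ independently. Then $\mathbb E\sum_yb_y=\operatorname{vol}(Z)$. Consider a node $y$ with $d=d_Z(y)\ge1$. Its logarithm in $\Psi_b$ is always at most $\ln6k\le4\ln k$.

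- If $d\le2k/\sqrt t$, this is at most $8\alpha\ln(6k/d)$.
- Otherwise, Chebyshev's inequality gives $\Pr[b_y<d/2]\le4/\sqrt t$. The expected logarithm is then at most $\ln(12k/d)+16\ln k/\sqrt t\le18\alpha\ln(6k/d)$.

So some profile has $\Psi_b(Z)\le19\alpha\Psi(Z)$. For computation, we round the logarithms up with error at most 1. This replaces 19 by 20.

*Running time.* There are at most $2kn^t$ profiles. For a fixed profile, $\Psi_b(Z)$ is a constant plus a sum of weights of the nodes in $Z$. Dynamic programming over size and volume minimizes the ratio in polynomial time. There are at most $n$ rounds.

*Cost of the pieces.* Split the parts of an optimal partition into parts with sizes in $[k,2k)$, obtaining $\mathcal P^*$. Splitting does not increase $\Phi$, by the log-sum inequality. Lemma 1 then gives
$$\sum_{X\in\mathcal P^*}\Psi(X)\le\Phi(\mathcal P^*)+2m\ln6=O(\mathrm{OPT}+m).$$

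Charge the cost of each chosen piece to its nodes in proportion to degree. Fix $X\in\mathcal P^*$ of positive volume. For a non-isolated $v\in X$, let $\gamma_v$ be the average of $\ln(6k/d_X(y))$ over the neighbors $y$ of $v$. For $j\ge1$, let $X_j=\{v:\lceil\gamma_v\rceil=j\}$ and $w_j=\operatorname{vol}(X_j)$. For nonempty $Z\subseteq X_j$, the log-sum inequality gives
$$\frac{\Psi(Z)}{\operatorname{vol}(Z)}\le j+\ln\frac{\operatorname{vol}(X)}{\operatorname{vol}(Z)}.$$

Order $X_j$ by the time at which its nodes are covered. In the round that covers $v$, the set consisting of $v$ and its successors is a candidate piece. The total charge to a nonempty $X_j$ is therefore at most
$$20\alpha\int_0^{w_j}\Bigl(j+\ln\frac{\operatorname{vol}(X)}u\Bigr)du=20\alpha\,w_j\Bigl(j+1+\ln\frac{\operatorname{vol}(X)}{w_j}\Bigr).$$
Now $w_j\ln(\operatorname{vol}(X)/w_j)\le jw_j+\exp(-j)\operatorname{vol}(X)$, and $\sum_jjw_j\le\Psi(X)+\operatorname{vol}(X)$. Thus $X$ is charged at most $120\alpha\Psi(X)$. The pieces have total cost $O(\alpha)(\mathrm{OPT}+m)$.

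*Combining the pieces.* Every output supernode $Y$ has fewer than $4k$ nodes, and $d_Y(y)\ge d_Z(y)$ for each of its pieces $Z$. Hence $\Phi(Y)$ is at most the total cost of its pieces. Lemma 1 completes the proof. $\square$

Applying Theorem 3 with sample size $\lfloor t/2\rfloor$ and comparing with Theorem 1 gives the tradeoff.

**Corollary 1** *Assume ETH. For all sufficiently large $k$ and all integers $t$ with $\ln k\le t\le k^{1/200}$, the best weak approximation factor achievable in time $O(n^t)$ is $\Theta(\log k/\log t)$. The implied constants do not depend on $k$ or $t$.*

In particular, under ETH a constant weak factor requires the exponent of $n$ to grow as a power of $k$. Any fixed positive power suffices for some constant factor.

## 5 Related work

### 5.1 Generalization and summarization

The objective studied here is due to Hay et al. [15]. The same count of possible worlds appears as the entropy of a blockmodel ensemble in the work of Peixoto [21]. We know of no earlier approximation guarantee or hardness of approximation for it under a minimum supernode size.

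LeFevre and Terzi [20] summarize graphs so as to minimize reconstruction error, and Riondato et al. [23] obtain constant-factor approximations for such errors by clustering adjacency rows. Theorem 2 follows that approach. Theorem 1 shows that, under ETH, the likelihood objective admits no comparable guarantee. For tables, Gionis and Tassa [10] approximate a different measure of information loss within $O(\log k)$, in time $n^{O(k)}$.

### 5.2 Entropy-based clustering

The one-sided cost $\Phi$ is a Kullback–Leibler clustering objective. With a prescribed number of clusters, Chaudhuri and McGregor [6] give an $O(\log n)$-approximation for clustering distributions. The closest published lower bound that we know of is the APX-hardness of entropy clustering, due to Cicalese and Laber [7].

Bounding a two-sided objective by one-sided objectives, as in Lemma 1, is a familiar step in co-clustering [18]. Algorithm 1 combines the estimation of cluster centers from samples [1] with a greedy analysis in the style of minimum-entropy set cover [5].

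### 5.3 Techniques used in the reduction

Guruswami et al. [12] and Bafna et al. [2] derive gap constraint systems with few variables from ETH. We also need small sets of labels to have a known uniform distribution, so we construct our own system.

Proposition 1 follows the method of Ishai et al. [17], which turns the views of a secure computation into a proof. Its ingredients are bivariate sharing [3], packed secret sharing [9], the batching of like operations [8], and the selection of packed secrets by local multiplication [11].

Using patches as symbols is a multivariate form of folding [13], which was applied to expanders by Guruswami, Umans and Vadhan [14]. The descent in (5) adapts the argument of Kalev and Ta-Shma [19] for multiplicity codes, replacing differential equations with recurrences. Their argument bounds the number of codewords in a small list. Lemma 4 uses one family of recurrences for views on different hyperplanes, and so also shows that those views fit together.

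## 6 Conclusion

We have bounded how close efficient algorithms can come to the maximum-likelihood generalization of a graph. Under ETH, the best polynomial-time factor lies between $\Omega(\log k/\log\log k)$ and $O(\log k)$. For time $O(n^t)$ with $\ln k\le t\le k^{1/200}$, the best weak factor is $\Theta(\log k/\log t)$.

Two gaps remain. We have not removed the factor $\log\log k$ in polynomial time, and we do not know whether Theorem 3 holds without the additive term $m$. The lower bound is also asymptotic and worst-case. It does not address the small values of $k$ used in experiments, and identifying network properties that make good generalizations easy to find is a natural next step.

## References

1. M. R. Ackermann, J. Blömer, and C. Sohler. Clustering for metric and nonmetric distance measures. *ACM Transactions on Algorithms*, 6(4), 2010.
2. M. Bafna, Karthik C. S., and D. Minzer. Near optimal constant inapproximability under ETH for fundamental problems in parameterized complexity. In *STOC*, 2025.
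3. M. Ben-Or, S. Goldwasser, and A. Wigderson. Completeness theorems for non-cryptographic fault-tolerant distributed computation. In *STOC*, 1988.
4. E. Ben-Sasson, D. Carmon, Y. Ishai, S. Kopparty, and S. Saraf. Proximity gaps for Reed–Solomon codes. In *FOCS*, 2020.
5. J. Cardinal, S. Fiorini, and G. Joret. Tight results on minimum entropy set cover. *Algorithmica*, 51(1), 2008.
6. K. Chaudhuri and A. McGregor. Finding metric structure in information theoretic clustering. In *COLT*, 2008.
7. F. Cicalese and E. Laber. Information theoretical clustering is hard to approximate. arXiv:1812.07075, 2018.
8. I. Damgård, Y. Ishai, and M. Krøigaard. Perfectly secure multiparty computation and the computational overhead of cryptography. In *EUROCRYPT*, 2010.
9. M. Franklin and M. Yung. Communication complexity of secure computation. In *STOC*, 1992.
10. A. Gionis and T. Tassa. k-Anonymization with minimal loss of information. *IEEE Transactions on Knowledge and Data Engineering*, 21(2), 2009.
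11. V. Goyal, A. Polychroniadou, and Y. Song. Unconditional communication-efficient MPC via Hall's marriage theorem. In *CRYPTO*, 2021.
12. V. Guruswami, B. Lin, X. Ren, Y. Sun, and K. Wu. Parameterized inapproximability hypothesis under exponential time hypothesis. In *STOC*, 2024.
13. V. Guruswami and A. Rudra. Explicit codes achieving list decoding capacity: Error-correction with optimal redundancy. *IEEE Transactions on Information Theory*, 54(1), 2008.
14. V. Guruswami, C. Umans, and S. Vadhan. Unbalanced expanders and randomness extractors from Parvaresh–Vardy codes. *Journal of the ACM*, 56(4), 2009.
15. M. Hay, G. Miklau, D. Jensen, D. Towsley, and C. Li. Resisting structural re-identification in anonymized social networks. *The VLDB Journal*, 19(6):797–823, 2010.
16. R. Impagliazzo, R. Paturi, and F. Zane. Which problems have strongly exponential complexity? *Journal of Computer and System Sciences*, 63(4), 2001.
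17. Y. Ishai, E. Kushilevitz, R. Ostrovsky, and A. Sahai. Zero-knowledge from secure multiparty computation. In *STOC*, 2007.
18. S. Jegelka, S. Sra, and A. Banerjee. Approximation algorithms for Bregman co-clustering and tensor clustering. arXiv:0812.0389, 2008.
19. I. Kalev and A. Ta-Shma. Unbalanced expanders from multiplicity codes. In *APPROX/RANDOM*, 2022.
20. K. LeFevre and E. Terzi. GraSS: Graph structure summarization. In *SIAM International Conference on Data Mining*, 2010.
21. T. P. Peixoto. Entropy of stochastic blockmodel ensembles. *Physical Review E*, 85:056122, 2012.
22. A. Polishchuk and D. A. Spielman. Nearly-linear size holographic proofs. In *STOC*, 1994.
23. M. Riondato, D. García-Soriano, and F. Bonchi. Graph summarization with quality guarantees. *Data Mining and Knowledge Discovery*, 31(2), 2017.
24. Z. Svitkina. Lower-bounded facility location. *ACM Transactions on Algorithms*, 6(4), 2010.
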